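# A short solution of the ergodic entry and exit problem for one-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bronstein and Zervos on sequential entry and exit decisions under a long-term average criterion. The state process is a non-degenerate, positive recurrent Itô diffusion on the real line. The extra payoff rate earned by activity is strictly increasing and integrable under the invariant law, and an entry followed by an exit has a strictly positive fixed cost. A single pathwise identity, built on one explicit bounded function, yields the value and an optimal strategy in all four cases of the theorem, both almost surely and in expectation. The original assumption that the volatility is locally bounded is not needed.

## 1 Introduction

We study a project that its manager may switch on and off any number of times, paying a fixed cost for each switch. Its payoff rate depends on a one-dimensional ergodic diffusion that the manager cannot influence. The aim is to maximise the long-term average of payoffs net of costs.

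Discounted versions of this model go back to Brennan and Schwartz [BS85] and Dixit [D89], and were analysed by Brekke and Øksendal [BØ94], among others. Bronstein and Zervos [BZ06, Theorem 7] solved the ergodic version. Under the assumptions recalled in Section 2 and local boundedness of the volatility, they showed that it is optimal to stay active, to stay passive, or to switch at two explicit thresholds. Their proof, the only one known to us, has three parts. The first is a verification theorem for a pair of quasi-variational inequalities. The second constructs and checks three families of solutions, one of them by smooth fit and implicit differentiation. The third treats a remaining case by studying how the free boundaries depend on the switching cost and passing to a limit.

We replace these parts by one calculation. Let $h$ be the extra payoff rate of the active mode, $K$ the cost of a round trip, $p$ the scale function and $m$ the speed measure. Put $H(y)=\int_y^\infty h\,dm$, and take the lowest level $c\ge 0\vee H(-\infty)$ at which

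$$v(y)=\int_{-\infty}^y (H-c)^+\,dp$$

never exceeds $K$. Up to a martingale increment, the payoff that a spell of activity collects inside the interval $\{H>c\}$ is the decrease of $v$ over that spell. It therefore cannot exceed the cost $K$ of the spell. Below the interval, activity makes a loss. Above it, the average payoff available is $c/m(\mathbb R)$, and this turns out to be the value. The upper bound uses only $0\le v\le K$. It does not require $v$ to reach $K$ or the interval to be bounded, which is why the four cases can be treated together.

Several ingredients come from earlier work. When two thresholds are optimal, $v$ equals the difference $w_1-w_0$ of the functions constructed in [BZ06]. We also follow that paper in combining integration by parts with the ergodic theorem and a time change of the martingale term. Describing two-mode switching by one function confined between two obstacles is a known device: see Yushkevich [Y01] for countable Markov chains with an average criterion, and Hamadène and Jeanblanc [HJ07] for a finite horizon. Choosing a level so that it cuts off an area equal to a fixed cost is familiar from inventory theory (Zheng [Z92]). Related descriptions of thresholds arise in ergodic impulse control (Christensen and Sohr [CS20]; see also the renewal approach of Helmes, Stockbridge and Zhu [HSZ26]). Our contribution is the observation that the formula above proves the whole theorem directly. We use no result from these papers, and rely only on the textbook facts stated in Section 3.

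Section 2 sets out the model, and Section 3 collects the probabilistic tools. The theorem is stated and proved in Section 4. The Appendix contains the elementary calculation that matches our level $c$ with the equations of [BZ06].

## 2 Problem formulation

The state process satisfies

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\mathbb R,\tag{1}$$

where $W$ is a standard Brownian motion.

**Assumption 1** The functions $b,\sigma:\mathbb R\to\mathbb R$ are Borel, $\sigma^2>0$, and $(1+|b|)/\sigma^2$ is locally integrable.

The scale function and the speed measure are then given by

$$p(0)=0,\qquad p'(y)=\exp\left(-2\int_0^y\frac{b(s)}{\sigma^2(s)}\,ds\right),\qquad m(dy)=\frac{2\,dy}{\sigma^2(y)p'(y)}.\tag{2}$$

**Assumption 2** $p(-\infty)=-\infty$ and $p(\infty)=\infty$.

Under these assumptions, (1) has a non-explosive weak solution that is unique in law [KS88, Theorem 5.5.15 and Proposition 5.5.22].

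**Definition 1** A *switching strategy* with initial condition $(x,z)\in\mathbb R\times\{0,1\}$ is a pair $\mathbb C=(\mathbb S_x,Z)$. Here, $\mathbb S_x=(\Omega,\mathcal F,\mathcal F_t,\mathbb P_x,W,X)$ is a weak solution of (1), and $Z$ is an adapted, càglàd, $\{0,1\}$-valued process of finite variation with $Z_0=z$. We write $\mathcal C_{x,z}$ for the set of these strategies.

The project is active when $Z_t=1$. With $\Delta Z_t=Z_{t+}-Z_t$, an *entry* is a time at which $\Delta Z_t=1$, and an *exit* is a time at which $\Delta Z_t=-1$. Mode $i$ pays at the rate $h_i(X_t)$, and a switch into mode $i$ costs $K_i\in\mathbb R$.

**Assumption 3** The Borel functions $h_0,h_1$ satisfy $\int_{\mathbb R}(1+|h_0|+|h_1|)\,dm<\infty$, the function $h=h_1-h_0$ is strictly increasing, and $K=K_0+K_1>0$.

Assumptions 1–3 are in force throughout. They are those of [BZ06], less the local boundedness of $\sigma$. We define

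$$R_T=\int_0^T Z_th(X_t)\,dt-K\sum_{t\in[0,T[}\mathbf 1_{\{\Delta Z_t=1\}},\tag{3}$$

and the *pathwise* and *expected* criteria

$$J^{\mathrm P}(\mathbb C)=\limsup_{T\to\infty}\frac{R_T}{T},\qquad J^{\mathrm E}(\mathbb C)=\limsup_{T\to\infty}\frac{\mathbb E_x[R_T]}{T}.\tag{4}$$

The project's total net payoff is $R_T+\int_0^Th_0(X_t)\,dt+K_0(Z_T-z)$. By Lemma 1 below, using it in place of $R_T$ adds the constant $\int h_0\,dm/m(\mathbb R)$ to both criteria. As in [BZ06], it is therefore enough to consider (4).

We say that a constant $\lambda^*$ is the *value*, and that $\mathbb C^*\in\mathcal C_{x,z}$ is *optimal*, if

$$J^{\mathrm P}(\mathbb C)\le\lambda^*\ \text{ a.s.}\quad\text{and}\quad J^{\mathrm E}(\mathbb C)\le\lambda^*,\qquad\text{for all }\mathbb C\in\mathcal C_{x,z},$$

with equality in both relations when $\mathbb C=\mathbb C^*$.

## 3 Standard facts and an ergodic result

We use the following three classical facts, in which $\pi=m/m(\mathbb R)$.

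**(F1)** The diffusion $X$ is strong Markov, visits every point almost surely, and has invariant law $\pi$. For $f\in L^1(\pi)$ and every starting point, $T^{-1}\int_0^Tf(X_t)\,dt\to\int f\,d\pi$ almost surely. See [KS88, Proposition 5.5.22] and [RW00, Theorems V.53.1 and V.54.5].

**(F2)** Itô's formula holds for $u(X)$ if $u$ is $C^1$ and $u'$ is locally absolutely continuous [KS88, Problem 3.7.3]. The function $\frac12\sigma^2u''+bu'$ appearing in it may be changed on a Lebesgue null set, by the occupation times formula and $\sigma^2>0$.

**(F3)** Let $M$ be a continuous local martingale with $M_0=0$. If $\mathbb E\langle M\rangle_T<\infty$, then $\mathbb E[M_T]=0$. If $\langle M\rangle_T=O(T)$ almost surely, then $M_T/T\to0$ almost surely. The latter follows by writing $M_T=B_{\langle M\rangle_T}$ for a Brownian motion $B$ [KS88, Theorem 3.4.6 and Problem 3.4.7] and using $B_t/t\to0$.

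We also need the ergodic theorem in expectation. Since the integrand may be unbounded, we include the argument.

**Lemma 1** *If $f\in L^1(\pi)$ and $x\in\mathbb R$, then $\mathbb E_x\int_0^T|f(X_t)|\,dt<\infty$ for all $T$, and*

$$\lim_{T\to\infty}\frac1T\int_0^Tf(X_t)\,dt=\lim_{T\to\infty}\frac1T\,\mathbb E_x\int_0^Tf(X_t)\,dt=\int f\,d\pi,\qquad\mathbb P_x\text{-a.s.}$$

**Proof.** We may take $f\ge0$. Start the diffusion from $\pi$, and let $\tau$ be the time of its first visit to $x$. Stationarity and the strong Markov property give, for $r>0$,

$$(T+r)\int f\,d\pi=\mathbb E_\pi\int_0^{T+r}f(X_t)\,dt\ \ge\ \mathbb P_\pi(\tau\le r)\;\mathbb E_x\int_0^Tf(X_t)\,dt.$$

As $\tau<\infty$ almost surely, the last expectation is finite. Dividing by $T$, and letting $T\to\infty$ and then $r\to\infty$, bounds the upper limit of the expected averages by $\int f\,d\pi$. The rest follows from (F1) and Fatou's lemma. $\square$

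## 4 The solution to the control problem

Let $\gamma=\inf\{y\in\mathbb R\mid h(y)>0\}\in[-\infty,\infty]$. Then $h<0$ to the left of $\gamma$ and $h>0$ to its right.

We first recall the notation in which the theorem is stated in [BZ06]. With

$$F(\alpha,\beta)=\int_\alpha^\beta h\,dm,\qquad G(\alpha,\beta)=-\int_\alpha^\beta F(\alpha,s)\,p'(s)\,ds,$$

the equations for the thresholds are

$$F(\alpha,\beta)=0,\qquad G(\alpha,\beta)=K,\qquad-\infty<\alpha<\beta<\infty.\tag{5}$$

When $h$ takes both signs, that is, $h(-\infty)<0<h(\infty)$, the critical cost is

$$G^*=\lim_{\alpha\downarrow\alpha^*}G(\alpha,L(\alpha)),\qquad\text{where }\ \alpha^*=\sup\{\alpha\in\mathbb R\mid F(\alpha,\infty)<0\}.\tag{6}$$

Here, $\sup\emptyset=-\infty$, and $L(\alpha)>\gamma$ is the solution of $F(\alpha,L(\alpha))=0$, for $\alpha\in\,]\alpha^*,\gamma[$.

All of these quantities can be read off the graph of

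$$H(y)=\int_y^\infty h\,dm,\qquad y\in[-\infty,\infty].$$

This continuous function increases strictly on $[-\infty,\gamma]$, decreases strictly on $[\gamma,\infty]$, and vanishes at $\infty$. Put $c_0=0\vee H(-\infty)$. Each level $c\in[c_0,H(\gamma)]$ determines unique points $-\infty\le\alpha_c\le\gamma\le\beta_c\le\infty$ such that

$$H(\alpha_c)=H(\beta_c)=c,\qquad\{H>c\}=\,]\alpha_c,\beta_c[.\tag{7}$$

Both points are finite exactly when $c>c_0$. The area above the level $c$, measured in natural scale, is

$$A(c)=\int_{-\infty}^\infty(H(s)-c)^+\,p'(s)\,ds\in[0,\infty].$$

The next lemma amounts to the intermediate value theorem for $A$, and is proved in the Appendix.

**Lemma 2** *If $h$ does not take both signs, then $A(c_0)=0$. If it does, then $G^*$ is well defined and equals $A(c_0)$, and (5) is solvable if and only if $G^*>K$. In that event, the equation $A(c)=K$ has a unique root $c\in\,]c_0,H(\gamma)[$, and $(\alpha_c,\beta_c)$ is the unique solution of (5).*

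Three strategies appear in the theorem, and each may be built on any weak solution of (1). The *active* strategy has $Z_t=1$ for all $t>0$, and the *passive* strategy has $Z_t=0$ for all $t>0$. For real $\alpha<\beta$, the *$(\alpha,\beta)$-strategy* is

$$Z_t=z\mathbf 1_{\{t=0\}}+\sum_{n\ge0}\mathbf 1_{\{S_n<t\le T_n\}},$$

where $S_0=0$ if $z=1$, $S_0=\inf\{t\ge0\mid X_t\ge\beta\}$ if $z=0$, and

$$T_n=\inf\{t\ge S_n\mid X_t\le\alpha\},\qquad S_{n+1}=\inf\{t\ge T_n\mid X_t\ge\beta\}.$$

It belongs to $\mathcal C_{x,z}$ because a continuous path crosses $[\alpha,\beta]$ only finitely often in bounded time.

**Theorem 3** (Bronstein and Zervos) *Let Assumptions 1, 2 and 3 hold, and fix $(x,z)\in\mathbb R\times\{0,1\}$. The criteria $J^{\mathrm P}$ and $J^{\mathrm E}$ have a common value $\lambda^*$, which is given as follows.*

(i) *If $h\ge0$, then $\lambda^*=\frac1{m(\mathbb R)}\int_{\mathbb R}h\,dm$, and the active strategy is optimal.*

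(ii) *If $h\le0$, then $\lambda^*=0$, and the passive strategy is optimal.*

(iii) *If $h$ takes both signs and $G^*>K$, then (5) has a unique solution $(\alpha,\beta)$,*

$$\lambda^*=\frac1{m(\mathbb R)}\int_\alpha^\infty h\,dm=\frac1{m(\mathbb R)}\int_\beta^\infty h\,dm,$$

*and the $(\alpha,\beta)$-strategy is optimal.*

(iv) *If $h$ takes both signs and $G^*\le K$, then $\lambda^*=0\vee\frac1{m(\mathbb R)}\int_{\mathbb R}h\,dm$. The active strategy is optimal if $\lambda^*>0$, and the passive one is optimal if $\lambda^*=0$.*

**Proof.** In case (iii), let $c$ be the root of $A(c)=K$. In the other cases, let $c=c_0$. Write $\alpha=\alpha_c$ and $\beta=\beta_c$. By Lemma 2 and (7), in every case $A(c)\le K$ and the asserted value is $c/m(\mathbb R)$. Define

$$v(y)=\int_{-\infty}^y(H(s)-c)^+\,p'(s)\,ds,\qquad\text{so that }\ 0\le v\le K.$$

The derivative $v'=(H-c)^+p'$ is locally absolutely continuous. By (2), we have $\frac12\sigma^2p''+bp'=0$ and $\frac12\sigma^2p'H'=-h$ almost everywhere. Hence

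$$\tfrac12\sigma^2v''+bv'=-h\mathbf 1_{[\alpha,\beta]}\quad\text{a.e.}\tag{8}$$

Also, because $c\ge0$,

$$\int_{\mathbb R}(\sigma v')^2\,dm=2\int_{\mathbb R}\left[(H(s)-c)^+\right]^2p'(s)\,ds\le2H(\gamma)K<\infty.\tag{9}$$

Take any $\mathbb C\in\mathcal C_{x,z}$, and put $M_T=\int_0^TZ_t\,\sigma(X_t)v'(X_t)\,dW_t$. By (F2), (8) and integration by parts,

$$Z_Tv(X_T)-zv(x)=-\int_0^TZ_th(X_t)\mathbf 1_{\{\alpha\le X_t\le\beta\}}\,dt+\sum_{t\in[0,T[}v(X_t)\,\Delta Z_t+M_T.$$

We add this to (3). Since $h<0$ below $\alpha$ and $h>0$ above $\beta$, the result is

$$R_T+Z_Tv(X_T)-zv(x)=\int_0^Th(X_t)\mathbf 1_{\{X_t>\beta\}}\,dt+M_T-D_T,\tag{10}$$

where

$$\begin{aligned}D_T={}&\int_0^T|h(X_t)|\left[Z_t\mathbf 1_{\{X_t<\alpha\}}+(1-Z_t)\mathbf 1_{\{X_t>\beta\}}\right]dt\\&+\sum_{t\in[0,T[}\left[(K-v(X_t))\mathbf 1_{\{\Delta Z_t=1\}}+v(X_t)\mathbf 1_{\{\Delta Z_t=-1\}}\right]\ \ge\ 0.\end{aligned}$$

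Now divide (10) by $T$ and let $T\to\infty$. The term $Z_Tv(X_T)-zv(x)$ is bounded, so it contributes nothing. By Lemma 1, the integral contributes $H(\beta)/m(\mathbb R)=c/m(\mathbb R)$, both almost surely and in expectation. By (9) and Lemma 1, the quadratic variation $\langle M\rangle_T\le\int_0^T(\sigma v')^2(X_t)\,dt$ is integrable and is almost surely $O(T)$. Thus $\mathbb E_x[M_T]=0$ and $M_T/T\to0$ almost surely, by (F3). It follows that

$$J^{\mathrm P}(\mathbb C)=\frac c{m(\mathbb R)}-\liminf_{T\to\infty}\frac{D_T}T\ \text{ a.s.},\qquad J^{\mathrm E}(\mathbb C)=\frac c{m(\mathbb R)}-\liminf_{T\to\infty}\frac{\mathbb E_x[D_T]}T.\tag{11}$$

So neither criterion exceeds $c/m(\mathbb R)$, and both attain it whenever $D$ is bounded by a constant. It remains to check this for the stated strategies.

In case (iii), $v=0$ on $]-\infty,\alpha]$ and $v=K$ on $[\beta,\infty[$. The $(\alpha,\beta)$-strategy exits only in the first set and enters only in the second. For $t>0$, it is never active below $\alpha$ or passive above $\beta$. Hence $D\equiv0$.

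In the other cases, $c=c_0$. If $c_0>0$, which includes case (i), then $\alpha=-\infty$, and we take the active strategy. If $c_0=0$, which includes case (ii), then $\beta=\infty$, and we take the passive strategy. Either way, only a switch at time $0$ can contribute to $D$, so $D\le K$. $\square$

**Remark 1** Formula (11) gives the exact loss of every strategy, and so characterises all the optimal ones. In case (iii), taking expectations in (10) also shows that no strategy improves on $\mathbb E_x[R_T]$ for the $(\alpha,\beta)$-strategy by more than $K$, whatever the horizon $T$.

## 5 Appendix: Proof of Lemma 2

If $h$ does not take both signs, then $\gamma=\pm\infty$. Hence $c_0=H(\gamma)=\max H$ and $A(c_0)=0$.

Suppose that $h$ takes both signs, so that $\gamma\in\mathbb R$ and $c_0<H(\gamma)$. We have $F(\alpha,s)=H(\alpha)-H(s)$. The real pairs $\alpha<\beta$ with $F(\alpha,\beta)=0$ are therefore exactly the pairs $(\alpha_c,\beta_c)$ with $c\in\,]c_0,H(\gamma)[$, and

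$$G(\alpha_c,\beta_c)=\int_{\alpha_c}^{\beta_c}(H(s)-c)\,p'(s)\,ds=A(c).$$

For $c>c_0$, this integral is over a bounded interval. So $A$ is finite, continuous and strictly decreasing on $]c_0,H(\gamma)]$, with $A(H(\gamma))=0$. By monotone convergence, $A(c)\uparrow A(c_0)$ as $c\downarrow c_0$. Consequently, $A(c)=K$ has exactly one root in $]c_0,H(\gamma)[$ if $A(c_0)>K$, and none otherwise. These roots correspond one-to-one to the solutions of (5).

Finally, $\{y\in\mathbb R\mid H(y)<0\}=\,]-\infty,\alpha_{c_0}[$, both sides being empty if $H(-\infty)\ge0$. Hence $\alpha^*=\alpha_{c_0}$. For $\alpha\in\,]\alpha^*,\gamma[$, we thus have $L(\alpha)=\beta_{H(\alpha)}$ and $G(\alpha,L(\alpha))=A(H(\alpha))$. As $\alpha\downarrow\alpha^*$, we have $H(\alpha)\downarrow c_0$, so the limit in (6) exists and equals $A(c_0)$. $\square$
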